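# LOCAL FUNCTIONAL HYPOTHESIS TESTING ON ARBITRARY REGIONS

Claude

*Autonomous unpublished manuscript*

*A $d$-variate signal is observed in white noise. The null hypothesis states that it vanishes on a given measurable region $\Omega$ and assumes nothing outside $\Omega$. Under the alternative the signal lies in a Besov ball $B^s_{p,p}$, $sp>d$, and its average power on $\Omega$ is bounded from below. We find the minimax testing rate for every region and every $1\le p\le\infty$, up to constants that do not depend on the region or the noise level. For Hölder signals the rate depends only on the volume of the region, however thin or scattered it is. For all Besov classes with $sp>d$, a cube is the hardest region of a given volume, up to constants. In general these rates can be attained only by using the data outside $\Omega$. We construct an optimal wavelet test with guaranteed level and an adaptive version of it. We also find the rates on curves, surfaces and regular fractals when the signal is smooth under the null hypothesis as well.*

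*Key words: adaptive testing, Besov spaces, composite null hypothesis, local signal detection, logarithmic Sobolev inequality, minimax testing, wavelet thresholding.*

*2020 Mathematics Subject Classification: primary 62G10, secondary 62C20, 62G20.*

## 1. Introduction

Suppose that an unknown signal $f$ is observed in Gaussian white noise,

$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1)^d. \tag{1}$$

The task is to decide whether the signal is present on a given region $\Omega$ of volume $\Delta$.

When $\Omega$ is the whole domain, this is the classical detection problem of Ingster [10] and Ermakov [7]. Lepski & Spokoiny [14] found its minimax rates over Besov balls, and Spokoiny [18] showed that adaptation costs a log-log factor. Ingster & Suslina [11] give a full account, and non-asymptotic results are in Baraud [2] and Laurent *et al.* [13].

Abramovich & Heller [1] posed the local problem, with separation measured by the average power $\gamma(f)=\Delta^{-1}\int_\Omega f^2$. For a shrinking interval they obtained the rate by rescaling, and found that it changes from nonparametric to the classical $\varepsilon^2/\Delta$ when the interval is short.

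A region of interest in an image, or a collection of time windows, need not be a small copy of the domain. It may be thin, or have many components of different sizes. Rescaling is then unavailable, and no wavelet basis need be adapted to $\Omega$. Moreover, the null hypothesis is composite, since $f$ is unknown outside $\Omega$.

This paper solves the problem for every measurable region. The answer is simplest for Hölder signals of smoothness $s$, where the minimax rate is

$$\frac{\varepsilon^2}{\Delta}+\Big(\frac{\varepsilon^4}{\Delta}\Big)^{2s/(4s+d)} \tag{2}$$

*whatever the shape of $\Omega$*. For Besov balls $B^s_{p,p}$ with $p<\infty$ the shape does matter. The rate is then determined, with no logarithmic gap, by one equation in the fractions $|\Omega\cap Q|/|Q|$ over dyadic cubes $Q$.

One might expect the data outside $\Omega$ to be useless, since the null hypothesis says nothing about them. In fact, discarding them can cost a power of $\varepsilon$. Here is a heuristic reason. Let $\Omega$ fill a small fraction $\theta$ of each of $N$ cells, and let the signal have a small coefficient $\pm w$ in each cell. In units of noise, a cell yields an inside observation $X=\pm\sqrt\theta\,w+\xi$ and an outside observation $Z\approx\pm w+\xi'$. The statistic $\sum X^2$ detects the energy $N\theta w^2$ when it exceeds $\sqrt N$. The statistic $\sum XZ$ detects it already at $\sqrt{N\theta}$, and it is centered under the null hypothesis whatever the means of the $Z$'s are. Thus a cell counts as a fraction $\theta$ of a degree of freedom, and these fractions add up to a multiple of the volume.

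The closest precedent for this effect is in likelihood-free testing, where a sample of size $m$ is attributed to one of two distributions known through samples of size $n$. Gerber & Polyanskiy [8] showed that the product $mn$ governs that problem, and Jia & Polyanskiy [12] treated $\ell_p$ bodies. With $m=\Delta\varepsilon^{-2}$ and $n=\varepsilon^{-2}$, the rate (2) has the same form, although their problems involve no region. Comminges & Dalalyan [5] test composite hypotheses given by a quadratic functional that is diagonal in the basis defining the smoothness class. The functional $\int_\Omega f^2$ is not diagonal, and it couples different resolution levels. We deal with this by reducing both the upper and the lower bound to properties of *estimators* of $f$.

Section 2 states the problem and gives the minimax rate, the nonadaptive and adaptive tests, and the rates under a smooth null hypothesis. Section 3 discusses the scope of the results. The proofs are in the Appendix.

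## 2. Local Functional Testing on a General Region

**2.1. The testing problem.** To avoid boundary corrections we regard $[0,1)^d$ as a torus, with the maximum metric. Let $\Omega$ be measurable, with $\Delta=|\Omega|>0$. Write $\|\cdot\|_\Omega$ and $\langle\cdot,\cdot\rangle_\Omega$ for the norm and inner product of $L_2(\Omega)$.

Fix a periodized tensor-product basis of compactly supported orthonormal wavelets of regularity greater than $s$. It consists of $\psi_0\equiv1$ and of $2^d-1$ wavelets $\psi_I$ for each dyadic cube $Q$ of side $2^{-j}$, $j\ge0$. In a formula containing $I$ or $Q$, the letter $j$ denotes its level. There is a constant $K$ such that $|\psi_I|\le K2^{jd/2}$, $\psi_I$ vanishes at distance more than $K2^{-j}$ from $Q$, and

$$K^{-1}2^{Jd}\le 1+\sum_{I:\,0\le j<J}\psi_I^2(t)\le K2^{Jd}\qquad\text{for all } t \text{ and } J\ge0. \tag{3}$$

Indeed, the middle expression is the sum of squares of the scaling functions of level $J$. These add up to $2^{Jd/2}$, and boundedly many of them are non-zero at $t$.

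Let $1\le p,q\le\infty$, $\kappa=s-d/p>0$ and $\sigma=\kappa+d/2$. With $w_I=\int f\psi_I$, define

$$B^s_{p,q}(M)=\Big\{f:\ \big\|\big(2^{j\sigma}\|(w_I)_{I\text{ of level }j}\|_{\ell_p}\big)_{j\ge0}\big\|_{\ell_q}\le M\Big\}.$$

This is a ball of the Besov seminorm (Meyer [16]); the mean of $f$ is unrestricted. The case $p=q=\infty$ is the Hölder–Zygmund class. We test

$$H_0:\ f\in L_2,\ \|f\|_\Omega=0\qquad\text{against}\qquad H_1:\ f\in B^s_{p,q}(M),\ \gamma(f)\ge\gamma, \tag{4}$$

where $\gamma(f)=\|f\|^2_\Omega/\Delta$. Smoothness under $H_1$ is imposed on the whole domain, whereas [1] imposes it on the interval only.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$.

**Definition 2.1.** The *minimax separation* $\gamma^*(\Omega)$ is the infimum of those $\gamma$ for which some test rejects with probability at most $\alpha$ for all $f$ in $H_0$, and with probability at least $1-\beta$ for all $f$ in $H_1$.

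The constants $c$, $C$, and those implied by $\asymp$, never depend on $\Omega$, $\varepsilon$ or $M$.

**2.2. Minimax rate for a general region.** For a dyadic cube $Q$ put

$$\theta_Q=\frac{|\Omega\cap Q|}{|Q|},\qquad R_j=\frac M\varepsilon\,2^{-j\sigma}.$$

For $u>0$ and $L\ge1$, write $x=\theta R^2/u$ and define

$$\Psi_L(u;\theta,R)=\begin{cases}\min\{L\theta u^{-2},\ x^{r}\},& p>2,\\[2pt] L\theta u^{-2}\,\mathbf 1\{x\ge1\},& p=2,\\[2pt] L\theta u^{-2}\,\mathbf 1\{x\ge1\}\exp\big(-R^2x^{-2/(2-p)}\big),& p<2,\end{cases}$$

where $r=p/(p-2)$, with $r=1$ for $p=\infty$. Let

$$u_L=\inf\Big\{u\ge L:\ \sum_Q\Psi_L(u;\theta_Q,R_j)\le1\Big\}, \tag{5}$$

the sum being over all dyadic cubes. Values $L>1$ are needed only for adaptation.

**Theorem 2.1.** *Let $1\le p=q\le\infty$ and $sp>d$. For every measurable $\Omega$ of volume $\Delta>0$ and all $\varepsilon,M>0$,*

$$c\,\frac{\varepsilon^2u_1}{\Delta}\le\gamma^*(\Omega)\le C\,\frac{\varepsilon^2u_1}{\Delta},$$

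*where $c,C>0$ depend only on $\alpha,\beta,d,\kappa$ and the wavelet basis.*

The theorem identifies the hardest and the easiest regions of a given volume, and it does so for every $q$. Put $p'=\min(p,2)$, $s'=s-d/p'+d/2$, $s''=s-d/(2p')+d/4$, and

$$\Gamma(M)=\frac{\varepsilon^2}{\Delta}\max\Big\{1,\ \frac{M\Delta^{\sigma/d}}{\varepsilon}\Big\}^{2d/(4s''+d)}.$$

**Corollary 2.1.** *Let $1\le p,q\le\infty$ and $sp>d$. Every $\Omega$ of volume $\Delta$ satisfies*

$$c\,\Gamma(M\Delta^{1/p})\le\gamma^*(\Omega)\le C\,\Gamma(M).$$

*Up to constants, the upper bound is attained by an axis-parallel cube. The lower bound is attained if $\theta_Q=\Delta$ for all cubes of a sufficiently fine level. In particular, for $p=\infty$ and every $\Omega$,*

$$\gamma^*(\Omega)\asymp\frac{\varepsilon^2}{\Delta}+M^{2d/(4s+d)}\Big(\frac{\varepsilon^4}{\Delta}\Big)^{2s/(4s+d)}. \tag{6}$$

For $d=1$ and $p\le2$, $\Gamma(M)$ is the rate of [1]. For $p>2$ it is smaller in the nonparametric zone, because rescaling multiplies the radius by $\Delta^{s+1/2-1/p}$, while [1] uses the factor $\Delta^s$.

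**Remark 2.1.** The outside data are needed. Take $d\ge2$, $p=q=\infty$, $M=1$ and the strip $\Omega=[0,1)^{d-1}\times[0,\Delta)$. For signals that do not depend on $t_d$, the data on $\Omega$ reduce by sufficiency to model (1) in dimension $d-1$ with noise level $\varepsilon/\sqrt\Delta$. By (6) in that dimension, a test using only these data requires $\gamma\ge c(\varepsilon^2/\Delta)^{4s/(4s+d-1)}$. For $d=2$, $s=1$ and $\Delta=\varepsilon$, this is $c\varepsilon^{4/5}$, whereas $\gamma^*(\Omega)\asymp\varepsilon$.

**2.3. Nonadaptive optimal test.** Let $Y_I=\int\psi_I\,dY$ be the empirical wavelet coefficients on the whole domain, and let $\nu_I=\|\psi_I\|^2_\Omega$. Take thresholds $\lambda_I\in[0,\infty]$, with $\lambda_0=0$ and only finitely many of them finite. The soft thresholding estimator (Donoho & Johnstone [6]) and its degrees of freedom on $\Omega$ are

$$\hat f=\sum_I\hat w_I\psi_I,\qquad \hat w_I=\operatorname{sign}(Y_I)(|Y_I|-\varepsilon\lambda_I)_+,\qquad D=\sum_I\nu_I\mathbf 1\{|Y_I|>\varepsilon\lambda_I\},$$

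where both sums include $I=0$. For $0<\eta<1$ define

$$\Lambda=(1-\eta)^{D}\exp\Big\{\frac{\eta}{\varepsilon^2}\int_\Omega\hat f\,dY-\frac{\eta^2}{2\varepsilon^2}\|\hat f\|^2_\Omega\Big\}. \tag{7}$$

The exponential is the likelihood ratio on $\Omega$ of the signal $\eta\hat f$. The factor $(1-\eta)^D$ compensates for fitting $\hat f$ to the same data.

**Proposition 2.1.** *For any such thresholds and any $\eta\in(0,1)$, $\mathbb E_f\Lambda\le1$ for all $f$ in $H_0$.*

By Markov's inequality, rejecting when $\Lambda\ge1/\alpha$ has level at most $\alpha$.

To choose the thresholds, let $Q^*$ be the set of points within distance $(K+1)2^{-j}$ of $Q$, and put $\bar\theta_I=2^{jd}|\Omega\cap Q^*|$. Let $u$ be the first of the numbers $L,2L,4L,\dots$ for which $\sum_{I\ne0}\Psi_L(u;\bar\theta_I,R_j)\le1$. With $\bar x_I=\bar\theta_IR_j^2/u$, set

$$\eta=\frac{L}{8u},\qquad\lambda_I=\begin{cases}0,& p>2\text{ and }\bar x_I^{\,r}>L\bar\theta_Iu^{-2},\\ 0,& p=2\text{ and }\bar x_I\ge1,\\ 3R_j\bar x_I^{-1/(2-p)},& p<2\text{ and }\bar x_I\ge1,\\ \infty,&\text{otherwise.}\end{cases} \tag{8}$$

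Only finitely many thresholds are finite, since $\bar\theta_I$ is bounded and $R_j\to0$.

**Theorem 2.2.** *Define $\Lambda$ by (7) and (8) with $L=1$. The test $\mathbf 1\{\Lambda\ge1/\alpha\}$ has level at most $\alpha$. Its power is at least $1-\beta$ for every $f\in B^s_{p,p}(M)$ with $\gamma(f)\ge C\varepsilon^2u_1/\Delta$.*

**2.4. Adaptive test.** Now suppose it is known only that

$$0<\kappa_0\le\kappa\le\kappa_1,\qquad 1\le p\le\infty,\qquad 0<M\le1/\varepsilon. \tag{9}$$

Let $\varepsilon\le1/8$, $n=\lceil\log_2\varepsilon^{-1}\rceil$ and $L=\log n$. Let $\mathcal G$ be the grid of triples $(\kappa,p,M)$ with

$$\kappa\in\{\kappa_0+i/n:\ i\ge0\},\quad \kappa\le\kappa_1+1,\qquad 1/p\in\{0,1/n,\dots,1\},\qquad M/\varepsilon\in\{1,2,4,\dots,2^{2n}\}.$$

Each $g\in\mathcal G$ gives a statistic $\Lambda_g$ through (7) and (8). Let $\Lambda_0$ be the statistic (7) with $\eta=1/8$, and with $\lambda_I=0$ if $2^{jd}\Delta\le1$ and $\lambda_I=\infty$ otherwise. Define

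$$\phi^a=\mathbf 1\Big\{\frac12\Lambda_0+\frac1{2|\mathcal G|}\sum_{g\in\mathcal G}\Lambda_g\ge\frac1\alpha\Big\}.$$

**Theorem 2.3.** *The test $\phi^a$ has level at most $\alpha$. For all parameters in (9), its power is at least $1-\beta$ for every $f\in B^s_{p,p}(M)$ with $\gamma(f)\ge C\varepsilon^2u_L/\Delta$. With $\rho=M\Delta^{\sigma/d}/\varepsilon$,*

$$u_L\le Lu_1\qquad\text{and}\qquad u_L\le C\big(L+\rho^{2d/(4s''+d)}L^{2s'/(4s''+d)}\big). \tag{10}$$

*If $\rho\le1$, then $\gamma(f)\ge C\varepsilon^2/\Delta$ already suffices. The constants are uniform over (9).*

Thus adaptation costs at most a factor of order $\log\log\varepsilon^{-1}$ on any region. For the whole unit interval, (10) gives the adaptive rate that Spokoiny [18] showed to be optimal.

**2.5. Smooth null hypothesis and thin regions.** If $f$ is smooth under the null hypothesis too, testing becomes possible on sets of volume zero. Let $\Omega$ be closed and non-empty, let $\Omega^h$ be its closed $h$-neighborhood, and put $\Delta(h)=|\Omega^h|$. Let $\mu$ be a probability measure on $\Omega$ such that

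$$\mu(B)\le C_\mu\,h^d/\Delta(h)\qquad\text{for every ball } B \text{ of radius } h\le1. \tag{11}$$

This holds for the uniform distribution on any axis-parallel box. It also holds for *$k$-regular* sets, where $\mu(B)\asymp h^k$ for balls centered in $\Omega$, and hence $\Delta(h)\asymp h^{d-k}$. Points, smooth compact curves and surfaces, and the Cantor set are examples.

For $0<s_0\le s$, let $\gamma^*_\mu$ be the minimax separation for testing

$$H_0:\ f\in B^{s_0}_{\infty,\infty}(1),\ f=0\text{ on }\Omega\qquad\text{against}\qquad H_1:\ f\in B^{s}_{\infty,\infty}(1),\ \int f^2d\mu\ge\gamma.$$

**Theorem 2.4.** *Under (11), for $\varepsilon\le1$,*

$$\gamma^*_\mu\asymp\inf_{0<h\le1}\Big\{h^{2s_0}+\frac{\varepsilon^2}{\Delta(h)}+\Big(\frac{\varepsilon^4}{\Delta(h)}\Big)^{2s/(4s+d)}\Big\},$$

*with constants depending on $(\Omega,\mu)$ only through $C_\mu$. In particular, for a fixed $k$-regular set,*

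$$\gamma^*_\mu\asymp\varepsilon^{4s_0/(2s_0+d-k)}+\varepsilon^{8/(4+d/s+(d-k)/s_0)}. \tag{12}$$

For $s_0=s$ the rate is $\varepsilon^{8s/(4s+2d-k)}$. It runs from the squared pointwise estimation rate at $k=0$ to Ingster's rate at $k=d$. For $k<d$, requiring validity over a rougher class $s_0<s$ costs a power of $\varepsilon$, so adaptation within a logarithmic factor is impossible. At $k=0$ this is the effect found by Low [15] for confidence intervals. The first term of (12) is the squared rate for estimating an integral over a submanifold (Chen & Gao [4]).

## 3. Concluding Remarks and Discussion

The local rate found in [1] for an interval is attainable on every region of the same volume, and for Hölder signals no region allows a faster one. The optimal test learns the form of the signal from all the data, and checks it against the data on $\Omega$ alone. This is why its level is unaffected by the signal elsewhere.

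The results apply to local comparisons in functional analysis of variance, since a contrast of independently observed signals again follows model (1).

Several questions are not settled here. For $q\ne p$, $p<\infty$ and a general region, we have Corollary 2.1 and the bounds that follow from Theorem 2.1 by an arbitrarily small change in $s$, but not the exact order. We have not found sharp constants. Finally, the log-log factor cannot be removed for all regions at once, but we do not claim that it is needed for each region.

## 4. Appendix

In Sections 4.1–4.5 we divide the data and the signal by $\varepsilon$, so that the noise level is one. With $z_I=|w_I|/R_j$, the ball $B^s_{p,p}(M)$ becomes $\{\|z\|_{\ell_p}\le1\}$. Put $A_j=2^{jd/2}R_j$. We prove Theorems 2.1 and 2.2 for any positive sequence $R_j$ such that

$$2^{-\kappa_1}\le A_{j+1}/A_j\le2^{-\kappa_0},\qquad \kappa_0>0. \tag{13}$$

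The constants depend on $\kappa_0$ and $\kappa_1$, but not on $p$.

**4.1. Properties of the critical equation.** For $p<2$ we have $R^2x^{-2/(2-p)}=(u/(\theta R^p))^{2/(2-p)}$. Hence, for all $p$, $\Psi_L$ is non-decreasing in $\theta$ and $R$, and for $a\ge1$,

$$\Psi_L(au;\theta,R)\le a^{-1}\Psi_L(u;\theta,R),\qquad\Psi_L(a^3u;a\theta,aR)\le\Psi_L(u;\theta,R). \tag{14}$$

If $\theta\le1$ and $u\ge L$, then $L\theta u^{-2}\le1$. Considering $x<1$ and $x\ge1$ separately shows that $\Psi_L$ is then non-decreasing in $p$ and at most $x$. The fractions $\theta_Q$ of level $j$ add up to $\Delta2^{jd}$. So this level contributes at most $\Delta A_j^2/u$ to the sum in (5), and $u_L$ is finite.

Let $S(u)$ be the sum in (5), and put

$$\bar S(u)=\sum_{I\neq0}\Psi_L(u;\bar\theta_I,R_j),\qquad S^\nu(u)=\sum_{I\ne0}\Psi_L(u;\nu_I,R_j).$$

**Lemma 4.1.** *There is a constant $C_0\ge1$ such that $\bar S(C_0u)\le S(u)$ and $S(C_0u)\le S^\nu(u)$ for all $u>0$.*

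*Proof.* The set $Q^*$ meets boundedly many cubes of level $j$. Assign to $I$ the one with the largest fraction, which is at least $c\bar\theta_I$.

Next, by (3) there is an integer $n_1$ such that the squares of the wavelets of levels $j,\dots,j+n_1$ add up to at least $2^{jd}$ everywhere. Integrate over $\Omega\cap Q$. Boundedly many of these wavelets are non-zero on $Q$, so one of those has $\nu_I\ge c\theta_Q$. Assign it to $Q$. By (13), the radius at its level is at least $cR_j$.

Both assignments are boundedly many-to-one, so both claims follow from (14). □

In particular, the number $u$ in (8) satisfies $L\le u\le4C_0u_L$.

**4.2. Proofs of Proposition 2.1 and Theorem 2.2.** Consider the indices with $\lambda_I<\infty$. Let $e_1,\dots,e_m$ be an orthonormal basis of the span of the corresponding functions $\psi_I\mathbf 1_\Omega$, and put

$$X_i=\int e_i\,dY,\qquad Z_I=\int_{\Omega^c}\psi_I\,dY,\qquad U_{Ii}=\int\psi_Ie_i.$$

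Then $(Y_I)=UX+Z$, and $\xi=X-\mathbb E_fX$ is a standard normal vector independent of $Z$. The matrix $U$ has norm at most one, and $\sum_iU_{Ii}^2=\nu_I$.

For fixed $Z$, the coordinates of $\hat f\mathbf 1_\Omega$ form a 1-Lipschitz function $g(X)=U^\top\hat w(UX+Z)$. Its Jacobian is almost everywhere

$$G=U^\top\operatorname{diag}\big(\mathbf 1\{|Y_I|>\lambda_I\}\big)U.$$

This matrix is symmetric, has eigenvalues in $[0,1]$, and has trace $D$. Also $\int_\Omega\hat f\,dY=g^\top X$ and $\|\hat f\|_\Omega=|g|$.

*Proof of Proposition 2.1.* Under $H_0$ we have $X=\xi$. The map $y\mapsto y-\eta g(y)$ is a bi-Lipschitz bijection of $\mathbb R^m$. Changing variables in the integral of the normal density gives

$$\mathbb E_f\big[\det(\mathrm{Id}-\eta G)\exp\{\eta g^\top X-\eta^2|g|^2/2\}\ \big|\ Z\big]=1,$$

which is the finite-dimensional form of Ramer's formula [17]. Since $1-\eta a\ge(1-\eta)^a$ for $a\in[0,1]$, the determinant is at least $(1-\eta)^D$. □

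For the power, write $\bar f=\mathbb E_f\hat f$, $b=\|\bar f-f\|_\Omega$, $\bar D=\mathbb E_fD$ and $F=\|f\|^2_\Omega$.

**Lemma 4.2.** *Let $\eta\le1/8$, $F\ge16b^2$ and $F^2\ge32(6F+4\bar D)/\beta$. Then, with probability at least $1-\beta$,*

$$\log\Lambda\ge\eta F/4-4\eta^2\bar D/\beta.$$

*Proof.* The $\hat w_I$ are independent, and the Gaussian Poincaré inequality gives $\operatorname{Var}\hat w_I\le\mathbb P(|Y_I|>\lambda_I)$. Therefore

$$\mathbb E\|\hat f-\bar f\|^2_\Omega\le\bar D,\qquad\operatorname{Var}\langle\hat f,f\rangle_\Omega\le\sum_I\langle\psi_I,f\rangle_\Omega^2=F.$$

Since $b\le\sqrt F/4$, we also have $\|\bar f\|^2_\Omega\le2F$ and $\langle\bar f,f\rangle_\Omega\ge3F/4$.

Put $T=g^\top X-D=\langle\hat f,f\rangle_\Omega+(g^\top\xi-\operatorname{tr}G)$. For a Lipschitz function $g$ with Jacobian $G$, the first and second order Stein identities (Stein [19], Bellec & Zhang [3]) state that

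$$\mathbb E(g^\top\xi-\operatorname{tr}G)=0,\qquad\mathbb E(g^\top\xi-\operatorname{tr}G)^2=\mathbb E\big(|g|^2+\operatorname{tr}G^2\big).$$

We apply them conditionally on $Z$ and average. The last expectation is at most $2F+2\bar D$. Hence $\mathbb ET\ge3F/4$ and $\operatorname{Var}T\le6F+4\bar D$. By Chebyshev's inequality, $T\ge F/2$ with probability at least $1-\beta/2$.

By Markov's inequality, $V=\|\hat f-\bar f\|^2_\Omega+D\le4\bar D/\beta$ with probability at least $1-\beta/2$. Finally, $\log(1-\eta)\ge-\eta-\eta^2$ gives

$$\log\Lambda\ge\eta T-\eta^2\big(\tfrac12\|\hat f\|^2_\Omega+D\big)\ge\eta T-\eta^2(2F+V),$$

and the claim follows. □

**Lemma 4.3.** *For the thresholds (8) and any $f$ with $\|z\|_{\ell_p}\le a$, where $a\ge1$,*

$$b^2\le Ca^2u,\qquad\bar D\le Ca^2u^2/L.$$

*Proof.* Soft thresholding satisfies $|\mathbb E\hat w_I-w_I|\le\min(|w_I|,\lambda_I)$, because $Y_I-\hat w_I$ is an odd, 1-Lipschitz function of $Y_I$ bounded by $\lambda_I$. The wavelets are not orthogonal on $\Omega$, so we bound the bias pointwise.

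*Bias from infinite thresholds.* Let $f_\infty=\sum_{\lambda_I=\infty}w_I\psi_I$, and define

$$\tilde z_I=\sup\big\{2^{-\kappa_0(j'-j)/2}z_{I'}:\ j'\ge j,\ Q'^*\cap Q^*\ne\emptyset\big\},$$

where $j'$ and $Q'$ belong to $I'$. A given $I'$ enters this supremum for boundedly many $I$ at each level. Hence $\|\tilde z\|_{\ell_p}\le Ca$.

Given $t$, choose $I$ of the coarsest level with $\lambda_I=\infty$ and $\psi_I(t)\ne0$, if there is one. By (13),

$$|f_\infty(t)|\le C\sum_{j'\ge j}A_{j'}2^{\kappa_0(j'-j)/2}\tilde z_I\le CA_j\tilde z_I.$$

Since $A_j^2|\Omega\cap Q^*|=u\bar x_I$, integration gives

$$\|f_\infty\|^2_\Omega\le Cu\sum_{\lambda_I=\infty}\tilde z_I^2\bar x_I.$$

If $p>2$, then $\sum_{\lambda_I=\infty}\bar x_I^{\,r}\le\bar S(u)\le1$, and Hölder's inequality bounds the right side by $Ca^2u$. If $p\le2$, the same bound follows from $\bar x_I<1$ and $\|\tilde z\|_{\ell_2}\le\|\tilde z\|_{\ell_p}$.

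*Bias from positive finite thresholds.* These occur only for $p<2$. Put $l_I=2^{jd/2}\lambda_I$, so that

$$l_I^{2-p}=\frac{3^{2-p}u}{A_j^p\,|\Omega\cap Q^*|}. \tag{15}$$

Fix $t$, and let $\mathcal I_t$ be the set of $I$ with $0<\lambda_I<\infty$ and $\psi_I(t)\ne0$. Choose an integer $n_0$ with $2^{n_0}\ge2K+3$ and $\kappa_0n_0\ge2$. If $I,I'\in\mathcal I_t$ and $j'\ge j+n_0$, then $Q'^*\subseteq Q^*$, and (15) gives $l_{I'}^{2-p}\ge4l_I^{2-p}$. Thus $\mathcal I_t$ splits into boundedly many sequences along which both $l_I$ and $l_I^{(2-p)/p}$ at least double at each step.

Let $N(t)=\sum_{\mathcal I_t}(A_jz_I)^pl_I^{2-p}$. Then $A_jz_I\le N(t)^{1/p}l_I^{-(2-p)/p}$. The bias at $t$ from these coefficients is therefore at most

$$K\sum_{\mathcal I_t}\min\big\{l_I,\ N(t)^{1/p}l_I^{-(2-p)/p}\big\}\le C\sqrt{N(t)},$$

as one sees by splitting the sum at $l_I=\sqrt{N(t)}$. By (15), $\int_\Omega N\le3u\sum z_I^p\le3a^2u$. This completes the bound on $b^2$.

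*Degrees of freedom.* We have $\nu_0\le1$ and $\nu_I\le K^2\bar\theta_I$. For $p\ge2$ it follows that $\bar D\le1+K^2u^2\bar S(u)/L$.

For $p<2$ and finite $\lambda_I$, the event $|Y_I|>\lambda_I$ requires either the noise or $|w_I|$ to exceed $\lambda_I/2$ in absolute value. Hence

$$\mathbb P(|Y_I|>\lambda_I)\le2e^{-\lambda_I^2/9}+4|w_I|^p\mathbf 1\{\lambda_I>1\},$$

the bound being trivial for $\lambda_I\le1$. Now $\sum\bar\theta_Ie^{-\lambda_I^2/9}=u^2\bar S(u)/L$. For $1<\lambda_I<\infty$ we have $\bar\theta_I|w_I|^p=u(3/\lambda_I)^{2-p}z_I^p\le3uz_I^p$. Thus $\bar D\le1+K^2(2u^2/L+12a^2u)$, and $u\ge L\ge1$ finishes the proof. □

Combine the two lemmas with $\eta=L/(8u)$. For any $a,B\ge1$ there is a constant $C(a,B)$ such that

$$\|z\|_{\ell_p}\le a,\quad F\ge C(a,B)\,u_L\quad\Longrightarrow\quad\mathbb P_f(\log\Lambda\ge BL)\ge1-\beta. \tag{16}$$

Taking $a=L=1$ and $B\ge\log(1/\alpha)$ proves Theorem 2.2. □

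**4.3. Proof of Theorem 2.1.** The upper bound is Theorem 2.2. For the lower bound we compare a random signal $f$ with the null signal $f\mathbf 1_{\Omega^c}$.

**Lemma 4.4.** *Let $f$ have a finitely supported prior. Let $P_1$ and $P_0$ be the marginal laws of the data when the signal is $f$ and $f\mathbf 1_{\Omega^c}$ respectively. Then the Kullback–Leibler divergence satisfies*

$$\mathrm{KL}(P_1,P_0)\le\tfrac12\,\mathbb E\big\|\mathbb E(f\mid Y)\big\|^2_\Omega,$$

*where both expectations refer to the model with signal $f$.*

*Proof.* Let $X$ and $Z$ be the coordinates of the data in orthonormal bases of the spans of the possible functions $f\mathbf 1_\Omega$ and $f\mathbf 1_{\Omega^c}$. The pair $(X,Z)$ is sufficient, and $Z$ has the same law under $P_0$ and $P_1$.

Under $P_0$, $X$ is standard normal and independent of $Z$. Let $v$ be the coordinate vector of $f\mathbf 1_\Omega$. Under $P_1$, the conditional density of $X$ with respect to the standard normal law is

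$$\ell_Z(y)=\mathbb E\big(e^{v^\top y-|v|^2/2}\mid Z\big),$$

and $\nabla\log\ell_Z(X)=\mathbb E(v\mid X,Z)$.

The logarithmic Sobolev inequality of Gross [9] states that a law $P$ with a smooth positive density $\ell$ with respect to the standard normal law satisfies $\int\log\ell\,dP\le\frac12\int|\nabla\log\ell|^2dP$. Apply it given $Z$, and average. □

Let $f=\sum w_I\psi_I$ have independent symmetric coefficients. The posterior means $w_I^*=\mathbb E(w_I\mid Y_I)$ are then independent and centered, so

$$\mathrm{KL}(P_1,P_0)\le\tfrac12\sum\nu_I\,\mathbb E(w_I^*)^2. \tag{17}$$

This holds for any orthonormal system, however its elements overlap on $\Omega$.

We use the two- and three-point priors familiar from global testing [11]. Let $\xi\sim N(0,1)$. If $w=\pm a$ with equal probabilities, then

$$\mathbb E(w^*)^2=\mathbb E\,ww^*=a^2\,\mathbb E\tanh(a^2+a\xi)\le a^4. \tag{18}$$

If $w=\pm a$ with probability $\pi/2$ each and $w=0$ otherwise, where $\pi\le1/2$, then

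$$\mathbb E(w^*)^2=\mathbb E\,\frac{(\pi ae^{-a^2/2}\sinh a\xi)^2}{1-\pi+\pi e^{-a^2/2}\cosh a\xi}\le2\pi^2a^2\sinh(a^2)\le\pi^2a^2e^{a^2}. \tag{19}$$

Take $L=1$ and $\delta=(1-\alpha-\beta)/9$. For the constant signal $f\equiv\delta/\sqrt\Delta$ we have $\mathrm{KL}(P_1,P_0)=\delta^2/2$, so Pinsker's inequality gives $\gamma^*(\Omega)\ge\delta^2/\Delta$. We may therefore assume that $u:=u_1/(2C_0)\ge2/\delta$.

By Lemma 4.1, $S^\nu(u)\ge S(u_1/2)>1$. So there are finitely many indices $I$, and numbers $\omega_I$, with

$$0<\omega_I\le\Psi_1(u;\nu_I,R_j),\qquad\sum\omega_I=1.$$

Put $x_I=\nu_IR_j^2/u$. Give these indices independent symmetric coefficients with variances

$$v_I=\delta^3u\,\omega_I/\nu_I\le\delta^3/u,$$

as specified below, and set all other coefficients to zero. Note that $\sum\nu_Iv_I=\delta^3u$.

*The case $p\ge2$.* Take $w_I=\pm\sqrt{v_I}$. By the definition of $\Psi_1$ we have $x_I\ge\omega_I^{1-2/p}$. Hence $z_I^2=\delta^3\omega_I/x_I\le\omega_I^{2/p}$, and $\|z\|_{\ell_p}\le1$ always. By (18), $\mathbb E(w_I^*)^2\le v_I\delta^3/u$.

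*The case $p<2$.* Here $x_I\ge1$. Put $\zeta_I=R_jx_I^{-1/(2-p)}$ and $m_I=\max(1,\zeta_I)$. Take the three-point prior with

$$a_I=\delta^2m_I,\qquad\pi_I=\frac{u\,\omega_I}{\delta\nu_Im_I^2}\le\frac{e^{-\zeta_I^2}}{\delta u}\le\frac12.$$

Since $\zeta_I^{2-p}=u/(\nu_IR_j^p)$,

$$\mathbb E\sum z_I^p=\delta^{2p-1}\sum\omega_I(\zeta_I/m_I)^{2-p}\le\delta.$$

Thus $\|z\|_{\ell_p}\le1$ with probability at least $1-\delta$. By (19) and $a_I^2\le1+\zeta_I^2$, we have $\mathbb E(w_I^*)^2\le ev_I/(\delta u)$. Also $\nu_I\zeta_I^2=ux_I^{-p/(2-p)}\le u$, so $\nu_Ia_I^2\le\delta^4u$.

In both cases (17) gives $\mathrm{KL}(P_1,P_0)\le e\delta^2/2$. The total variation distance between $P_1$ and $P_0$ is therefore at most $\delta$.

It remains to check the separation. The variable $\|f\|^2_\Omega$ has mean $\delta^3u$ and variance

$$\sum_I\nu_I^2\operatorname{Var}(w_I^2)+2\sum_{I\ne I'}\langle\psi_I,\psi_{I'}\rangle_\Omega^2\,v_Iv_{I'}.$$

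The first sum is zero for $p\ge2$ and at most $\delta^7u^2$ for $p<2$. By Bessel's inequality $\sum_{I'}\langle\psi_I,\psi_{I'}\rangle^2_\Omega\le\nu_I$, so the second term is at most $2\delta^6$. Hence $\|f\|^2_\Omega<\delta^3u/2$ with probability at most $4\delta+8/u^2\le6\delta$.

So $f$ lies in $H_1$ with $\gamma=\delta^3u/(2\Delta)$, except with probability at most $7\delta$. Any test of level $\alpha$ then has maximal Type II error at least $1-\alpha-8\delta>\beta$. This proves $\gamma^*(\Omega)\ge cu_1/\Delta$. □

**4.4. Proof of Corollary 2.1 and of (10).** The first bound in (10) follows from $\Psi_L\le L\Psi_1$ and (14).

Let $0<\theta\le1$ and $u=Lv$ with $v\ge1$. Put

$$\tau=L^{1/p}v^{\min(1/p,\ 2/p-1/2)},\qquad y=\theta^{1/p}R/\tau.$$

For $p>2$, $p=2$ and $p<2$, the ratio $u^2\Psi_L/(L\theta)$ equals respectively

$$\min(1,y^{2r}),\qquad\mathbf 1\{y\ge1\},\qquad\mathbf 1\{x\ge1\}\exp\big(-y^{-2p/(2-p)}\big).$$

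In the last case $y\ge1$ implies $R\ge1$, and so $x\ge1$. Hence, for all $p$,

$$e^{-1}\mathbf 1\{y\ge1\}\le\frac{u^2}{L\theta}\Psi_L(u;\theta,R)\le\min(1,y^2). \tag{20}$$

With $\rho$ as in Theorem 2.3, choose $v=\max(1,\rho L^{-1/2-s/d})^{2d/(4s''+d)}$. Let $J$ be the least integer with $\Delta2^{Jd}\ge Lv^2$. Then $R_J\le\rho(Lv^2)^{-\sigma/d}\le\tau$, and $R_J\ge c\tau$ if $v>1$.

To cover all $q$, put $a=\sum_{i\in\mathbb Z}2^{-\kappa|i|/2}$ and

$$R_j^\pm=\big(a\,2^{\kappa|j-J|/2}\big)^{\pm1}R_j.$$

Both sequences satisfy (13) with $\kappa_0=\kappa/2$ and $\kappa_1=3\kappa/2$. Every ball $B^s_{p,q}(M)$ contains the $\ell_p$ body with radii $R_j^-$ and is contained in the one with radii $R_j^+$. It suffices to bound the solution of (5) for these radii.

*Upper bound.* By (20), the sum in (5) with radii $R_j^+$ is at most

$$C\sum_{j\le J}2^{(j-J)d}+C\sum_{j>J}2^{(j-J)d}\,2^{-(j-J)(d+\kappa)}\le C.$$

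By (14), the solution is at most $CLv$. This proves the second bound in (10) and, with $L=1$, the bound $\gamma^*(\Omega)\le C\Gamma(M)$.

From now on $L=1$. In the lower bounds we may assume $v>1$, since $u_1\ge1$.

*Cubes.* An axis-parallel cube of volume $\Delta$ meets at most $3^d\Delta2^{Jd}$ dyadic cubes of level $J$. Those with $\theta_Q\ge3^{-d}/2$ therefore have $\sum\theta_Q\ge\Delta2^{Jd}/2\ge v^2/2$. For them $y\ge c$ with the radius $R_J^-$. After the radii are multiplied by a constant, (20) gives $S(v)\ge1/(2e)$. By (14), the solution of (5) is at least $cv$.

*General lower bound.* Define $v$, $\tau$ and $J$ with $\rho\Delta^{1/p}$ in place of $\rho$. For any $\Omega$, the cubes of level $J$ with $\theta_Q\ge\Delta/2$ have $\sum\theta_Q\ge\Delta2^{Jd}/2$ and $y\ge c$. The preceding argument gives $\gamma^*(\Omega)\ge c\Gamma(M\Delta^{1/p})$.

*Evenly spread regions.* Suppose $\theta_Q=\Delta$ up to level $J_1$. The computation for the upper bound then applies to these levels with the new $v$, $\tau$ and $J$. The finer levels contribute at most $\sum_{j>J_1}2^{jd}(R_j^+)^2$, which is at most one for large $J_1$. □

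**4.5. Proof of Theorem 2.3.** The level follows from Proposition 2.1 and Markov's inequality.

Suppose $\rho\le1$. For $\Lambda_0$, (3) gives $\bar D\le C$. If $j$ is the first omitted level, then $b^2\le C\Delta A_j^2\le C\rho^2\le C$. By Lemma 4.2, $\Lambda_0\ge2/\alpha$ with probability at least $1-\beta$ once $F\ge C$.

Now suppose $\rho>1$, so that $1<R_0\le2^{2n}$. Choose a grid point $g$ by rounding $\kappa$ and $1/p$ up and $M$ down, and mark its quantities with a tilde. Then $\tilde p\le p$ and $\tilde R_j\le R_j$. By the monotonicity in Section 4.1, $\tilde u_L\le u_L$.

Let $J=\lceil2n/\kappa_0\rceil$, so that $A_J\le1$. Write $f=f_1+f_2$, where $f_2$ collects the levels $j\ge J$. There are fewer than $2^{Jd}$ wavelets below level $J$, and for them $R_j/\tilde R_j\le2^{1+J/n}$. Hence the coefficients of $f_1$ satisfy

$$\big\|(w_I/\tilde R_j)_{j<J}\big\|_{\ell_{\tilde p}}\le2^{1+J/n}\,2^{Jd/n}\le C,$$

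and Lemma 4.3 applies to $f_1$ and $\Lambda_g$.

Adding $f_2$ changes the bias at any point by at most $\sum_{j\ge J}|w_I\psi_I|\le CA_J\le C$. It does not affect the bound on $\bar D$. Indeed, for $\tilde p\ge2$ that bound does not involve the signal. For $\tilde p<2$, all thresholds at levels $j\ge J$ are infinite, because there $\bar x_I\le A_J^2/u<1$.

Thus the conclusion of (16) holds for $\Lambda_g$ and $f$. Since $|\mathcal G|\le Cn^3$, a constant $B$ can be chosen with $BL\ge\log(2|\mathcal G|/\alpha)$. So $\phi^a=1$ with probability at least $1-\beta$ when $F\ge Cu_L$. □

**4.6. Proof of Theorem 2.4.** We return to the original units.

Take a maximal set of points of $\Omega$ at mutual distances greater than $2h$. Their $h$-balls are disjoint and their $4h$-balls cover $\Omega^{2h}$, so $\Delta(2h)\le4^d\Delta(h)$.

Let $h=2^{-J}\le1$ be the smallest dyadic number with

$$\gamma_0:=h^{2s_0}\ge\max\big\{\varepsilon^2/\Delta(h),\ (\varepsilon^4/\Delta(h))^{2s/(4s+d)}\big\}.$$

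By minimality and the doubling bound, the two sides are of the same order. By monotonicity, the infimum in the theorem is also of order $\gamma_0$.

Put $j=\lceil Js_0/s\rceil\le J$ and $H=2^{-j}$, so that $H^{2s}\asymp\gamma_0$. Then

$$\frac{\varepsilon^2}{\Delta(h)}\le\gamma_0,\qquad\frac{\varepsilon^42^{jd}}{\Delta(h)}\le C\gamma_0^2, \tag{21}$$

and at least one of these inequalities can be reversed up to a constant.

*Upper bound.* Let $f_j$ and $f_J$ be the wavelet expansions of $f$ over the levels below $j$ and $J$, including $\psi_0$. Let $\hat f_j$ and $\hat f_J$ be their empirical versions. Let $\Sigma$ be the Gram matrix in $L_2(\mu)$ of the basis functions in $f_J$, and let $P$ be the coordinate projection onto those in $f_j$. Define

$$T=\|\hat f_J\|_\mu^2-\|\hat f_J-\hat f_j\|_\mu^2-\varepsilon^2\operatorname{tr}(P\Sigma P).$$

Apart from the constant, this is a quadratic form in $(Y_I)$ with the symmetric matrix $B=P\Sigma+(\mathrm{Id}-P)\Sigma P$. Hence

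$$\mathbb ET=\|f_J\|_\mu^2-\|f_J-f_j\|_\mu^2,\qquad\operatorname{Var}T=2\varepsilon^4\operatorname{tr}B^2+4\varepsilon^2|Bw|^2.$$

Expanding in the scaling functions of level $J$, which have bounded overlap, and using (11), we get $\|\Sigma\|\le C/\Delta(h)$. By (3), $\operatorname{tr}(P\Sigma P)\le K2^{jd}$. Moreover,

$$\operatorname{tr}B^2\le4\|\Sigma\|\operatorname{tr}(P\Sigma P),\qquad|Bw|\le\|\Sigma\|^{1/2}\big(\|f_J\|_\mu+\|f_j\|_\mu\big).$$

With (21), this gives

$$\operatorname{Var}T\le C\gamma_0\big(\gamma_0+\|f_J\|_\mu^2+\|f_j\|_\mu^2\big).$$

Under $H_0$, $\|f_J\|_\mu^2\le\|f-f_J\|_\infty^2\le C\gamma_0$. Writing $y=\|f_j\|^2_\mu$, we have $\mathbb ET\le2\|f_J\|^2_\mu-y/2\le C\gamma_0-y/2$. So for large $C_1$,

$$\mathbb P(T>C_1\gamma_0)\le\frac{C\gamma_0(\gamma_0+y)}{((C_1-C)\gamma_0+y/2)^2}\le\alpha,$$

uniformly in $y\ge0$.

Under $H_1$, both $f_j$ and $f_J$ are uniformly within $C\sqrt{\gamma_0}$ of $f$. If $F=\|f\|_\mu^2$ is at least a large multiple of $\gamma_0$, then $\mathbb ET\ge F/2$ and $\operatorname{Var}T\le C\gamma_0F$. Hence $T>C_1\gamma_0$ with probability at least $1-\beta$.

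*Lower bound.* Let $\delta>0$ be small. If the first inequality in (21) can be reversed, take $f\equiv\delta\sqrt{\gamma_0}$.

Otherwise, fix a smooth function of unit $L_2$ norm with compact support in $(0,1)^d$. Let $\varphi_i$ be its $2^{jd}$ normalized copies on the cells of a shifted grid of mesh $H$. Averaging over the shift shows that it can be chosen with $H^d\sum_i\|\varphi_i\|_\mu^2\ge1$. Take

$$f=\delta\sqrt{\gamma_0}\,H^{d/2}\sum_i\pm\varphi_i$$

with independent random signs. In both cases $\|f\|^2_\mu\ge\delta^2\gamma_0$.

Mollifying the indicator of the complement of $\Omega^{h/2}$ gives a function $0\le\chi\le1$ that vanishes on $\Omega$, equals one outside $\Omega^h$, and has derivatives of order $l$ bounded by $Ch^{-l}$. For $0\le l\le\lfloor s\rfloor+1$, the derivatives of order $l$ of $f$ are bounded by $C\delta H^{s-l}$. Since $h\le H$, those of $\chi f$ are bounded by $C\delta h^{s_0-l}$. Therefore $f\in B^s_{\infty,\infty}(C\delta)$ and $\chi f\in B^{s_0}_{\infty,\infty}(C\delta)$. For small $\delta$, $f$ lies in $H_1$ with $\gamma=\delta^2\gamma_0$, and $\chi f$ lies in $H_0$.

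Let $P_1$, $P_\chi$ and $P_0$ be the marginal laws of the data for the signals $f$, $\chi f$ and $f\mathbf 1_{(\Omega^h)^c}$. In the first case,

$$\mathrm{KL}(P_1,P_0)=\frac{\delta^2\gamma_0\Delta(h)}{2\varepsilon^2}\le C\delta^2.$$

In the second case we apply (17) and (18) to $\Omega^h$ and the system $\varphi_i$. Since $\sum_i\|\varphi_i\|^2_{\Omega^h}\le C\Delta(h)2^{jd}$,

$$\mathrm{KL}(P_1,P_0)\le C\Delta(h)2^{jd}\Big(\frac{\delta^2\gamma_0H^d}{\varepsilon^2}\Big)^2\le C\delta^4.$$

Finally, let $W'$ be an independent white noise. The randomization $dY\mapsto\chi\,dY+\varepsilon\sqrt{1-\chi^2}\,dW'$ carries $P_1$ to $P_\chi$ and leaves $P_0$ unchanged. So, in total variation,

$$\|P_1-P_\chi\|\le2\|P_1-P_0\|\le C\delta<1-\alpha-\beta$$

for small $\delta$. This proves $\gamma^*_\mu\ge\delta^2\gamma_0$. Substituting $\Delta(h)\asymp h^{d-k}$ gives (12). □
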